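# The exact limit on subgradient deflection for recovering primal solutions of linear programs under divergent series step lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deflected subgradient methods for Lagrangian duals of equality constrained linear programs, with extreme point subproblem solutions and step lengths that tend to zero and have a divergent sum. Suppose that the deflection term is at most $\tau$ times as long as the current subgradient, and that the dual has condition number $\kappa<1/\sqrt2$ in Goffin's sense. If $\tau<\frac12[\kappa^{2/3}+(1-\kappa^2)^{1/3}]^{3/2}$, then under any such deflection rule the dual values converge to the optimum and a primal optimum can be recovered. This bound is exact. For every strictly decreasing step sequence of this type, we construct an example at the bound in which the dual values tend to $-\infty$ and no convex combination of the subproblem solutions is optimal. For these steps, the Camerini–Fratta–Maffioli rule and the damped average direction strategy succeed on all programs precisely when their parameter is at most $1/2$. When the ratio of successive steps tends to one, the usual average direction strategy diverges from every starting point on one fixed program.

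*Keywords:* Lagrangian relaxation; Linear programming; Deflected subgradient optimization; Primal recovery; Condition number; Counterexamples

## 1. Introduction

Let $X\subseteq R^n$ be a polytope, let $A$ be $m\times n$, and consider a feasible linear program

$$\text{LP:}\quad \text{Minimize }\{cx:\ Ax=b,\ x\in X\}.$$

With $L(x,\pi)=cx+\langle\pi,Ax-b\rangle$, its Lagrangian dual is to maximize $\theta(\pi)=\min\{L(x,\pi):x\in X\}$ over $R^m$. Denote the common optimal value by $\theta^*$ and the dual optimal set by $\Pi^*$.

At an iterate $\pi_k$, a deflected subgradient method finds an extreme point $x_{\pi_k}$ of $X$ that minimizes $L(\cdot,\pi_k)$. It sets $g_k=Ax_{\pi_k}-b$ and computes

$$d_1=g_1,\qquad d_k=g_k+\psi_kd_{k-1}\ \ (k\ge2),\qquad \pi_{k+1}=\pi_k+\lambda_kd_k, \tag{1}$$

where $\psi_k\ge0$. If $g_k=0$, then $x_{\pi_k}$ and $\pi_k$ are optimal and the method has succeeded, so we consider only runs in which this never occurs. Throughout, the step lengths obey the divergent series rule

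$$\lambda_k>0,\qquad \lambda_k\to0,\qquad \sum_k\lambda_k=\infty. \tag{2}$$

For the pure method, $\psi_k\equiv0$, averages of the points $x_{\pi_k}$ recover a primal optimum. This goes back to Shor [16], and was developed further in [1, 8, 11, 14]. Sherali and Choi [14, Theorem 3] extended primal recovery to (1). Their theorem assumes that $\{\pi_k\}$ converges, and places two further conditions on weights determined by the $\psi_k$. They close by observing that the available convergence results under (2), such as that of Kim and Ahn [10], need the deflection to die out, in essence. This raises the question of how much persistent deflection is compatible with (2).

We say that the deflection has *size at most $\tau$* if

$$\psi_k\|d_{k-1}\|\le\tau\|g_k\|\quad\text{for all }k\ge2. \tag{3}$$

Subject to (3), $\psi_k$ may depend on the history in any way. The two established strategies discussed in [14] belong to the following families, both of which satisfy (3):

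$$\text{ADS}(\tau):\ \psi_k=\tau\frac{\|g_k\|}{\|d_{k-1}\|},\qquad \text{CFM}(\tau):\ \psi_k=\tau\frac{\max\{0,-\langle g_k,d_{k-1}\rangle\}}{\|d_{k-1}\|^2}.$$

ADS(1) is the average direction strategy of Sherali and Ulular [15]. CFM($\tau$), $0\le\tau\le2$, is the rule of Camerini et al. [4]. If either formula would give $d_k=0$, we *reset* by taking $\psi_k=0$.

The answer depends on the condition number of Goffin [6]. Let $P(\pi)$ be the point of $\Pi^*$ nearest to $\pi$, let $D(\pi)=\|P(\pi)-\pi\|$, and put

$$\kappa=\inf\left\{\frac{\langle g,P(\pi)-\pi\rangle}{\|g\|\,D(\pi)}:\ \pi\notin\Pi^*,\ g\in\partial\theta(\pi)\right\}. \tag{4}$$

Hoffman's bound [9] gives an $h>0$ with $\theta^*-\theta(\pi)\ge hD(\pi)$ for all $\pi$. Hence $\kappa\ge h/M>0$, where $M=\max_{x\in X}\|Ax-b\|$. Define

$$\tau^*(\kappa)=\tfrac12\left[\kappa^{2/3}+(1-\kappa^2)^{1/3}\right]^{3/2}\quad\text{for }0<\kappa\le1/\sqrt2, \tag{5}$$

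and $\tau^*(\kappa)=1$ for larger $\kappa$. Then $\frac12<\tau^*(\kappa)\le1$, and $\tau^*(\kappa)=\frac12+\frac34\kappa^{2/3}+O(\kappa^{4/3})$ as $\kappa\to0$.

The closest convergence theory known to us is that of d'Antonio and Frangioni [5]. It covers inexact and constrained deflected methods, including diminishing steps, by coupling the deflection to the step lengths and to estimates of the optimality gap. The volume algorithm [3] and dual averaging [12] also obtain primal estimates from aggregated subgradients, but use other dual updates. On the negative side, the heavy-ball method can cycle [7], and ridge-shaped functions have been used to defeat line search methods [2] and the Muon method [13]. The counterexample in [13] also uses alternating sums of the step lengths, as does our Lemma 3. We know of no earlier determination of the admissible range of $\tau$ in (3).

Section 2 proves that every deflection of size at most $\tau<\tau^*(\kappa)$ yields convergence of the dual values and primal recovery. The recovery argument uses new weights and does not need $\{\pi_k\}$ to converge. Section 3 shows that $\tau^*(\kappa)$ cannot be increased for any strictly decreasing steps satisfying (2). It also gives a program on which ADS(1) diverges from every starting point whenever $\lambda_{k+1}/\lambda_k\to1$. Both examples cover the harmonic and power step rules (14) and (16) of [14].

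## 2. Recovery of primal solutions under limited deflection

Write $\hat d=d/\|d\|$, $\ell_k=\lambda_k\|d_k\|$ and $G=(1+\tau)M$. By (3),

$$(1-\tau)\|g_k\|\le\|d_k\|\le G,\qquad \psi_{k+1}\|d_k\|\le G. \tag{6}$$

Thus $\ell_k\to0$. Since $g_k$ takes finitely many nonzero values, $\sum_k\ell_k=\infty$ whenever $\tau<1$.

For $0<\varepsilon\le45^\circ$ and $0<\omega<90^\circ$, let

$$t(\varepsilon,\omega)=\frac{\sin(\omega+\varepsilon)}{\sin2\omega}=\frac{\cos\varepsilon}{2\cos\omega}+\frac{\sin\varepsilon}{2\sin\omega}. \tag{7}$$

Differentiation shows that the minimum over $\omega$ occurs at the angle $\omega_0$ given by $\tan^3\omega_0=\tan\varepsilon$, and equals $\tau^*(\sin\varepsilon)$. The first lemma says that below this value, a direction pointing away from the optimum must turn toward it.

**Lemma 1.** *Let $0<\kappa\le1/\sqrt2$ and $0\le\tau<\tau^*(\kappa)$. There is a $\rho\in(0,1]$ such that, for all unit vectors $a,e,f\in R^m$ with $\langle a,e\rangle\ge\kappa$ and all $t\in[0,\tau]$,*

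$$\frac{\langle a+tf,e\rangle}{\|a+tf\|}\ge\min\{\langle f,e\rangle,0\}+\rho .$$

**Proof.** The data range over a compact set on which $\|a+tf\|\ge1-\tau>0$. It therefore suffices to prove strict inequality with $\rho=0$. This is clear if $\langle f,e\rangle\ge0$.

Otherwise, write $\kappa=\sin\varepsilon$, $\langle a,e\rangle=\sin\varepsilon'$ and $\langle f,e\rangle=-\sin\omega$, with all three angles in $(0,90^\circ]$, and suppose that strict inequality fails. Then

$$t\sin\omega-\sin\varepsilon'\ge\|a+tf\|\sin\omega>0,$$

so $\varepsilon\le\varepsilon'<\omega$. Let $H$ be the length of the component of $a+tf$ orthogonal to $e$. We have $\|a+tf\|^2=H^2+(t\sin\omega-\sin\varepsilon')^2$ and $H\ge\cos\varepsilon'-t\cos\omega$. Squaring the last display and rearranging gives

$$(t\sin\omega-\sin\varepsilon')\cos\omega\ge H\sin\omega\ge(\cos\varepsilon'-t\cos\omega)\sin\omega .$$

Hence $t\sin2\omega\ge\sin(\omega+\varepsilon')>0$, and in particular $\omega<90^\circ$. Since the sine is concave on $[0,180^\circ]$,

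$$t\sin2\omega\ge\min\{\sin(\omega+\varepsilon),\sin2\omega\}\ge\tau^*(\kappa)\sin2\omega .$$

This contradicts $t<\tau^*(\kappa)$. □

**Theorem 1.** *Let LP have condition number $\kappa$, and suppose that (1)–(3) hold with $\tau<\tau^*(\kappa)$. Then $D(\pi_k)\to0$ and $\theta(\pi_k)\to\theta^*$.*

**Proof.** Take $\rho$ from Lemma 1, applied to $\min\{\kappa,1/\sqrt2\}$. Fix $K$, and put

$$\ell=\sup_{k\ge K}\ell_k,\qquad R=4\ell/\rho,\qquad N=\lceil2/\rho\rceil .$$

Write $D_k=D(\pi_k)$. When $D_k>0$, let $e_k=(P(\pi_k)-\pi_k)/D_k$ and $z_k=\langle\hat d_k,e_k\rangle$.

Call an index $k>K$ *far* if $D_k>R$. For such an index, $D_{k-1}\ge D_k-\ell>0$. The map $\pi\mapsto P(\pi)-\pi$ is nonexpansive, so $\|e_k-e_{k-1}\|\le2\ell/D_k\le\rho/2$. Apply Lemma 1 with $a=\hat g_k$, $e=e_k$, $f=\hat d_{k-1}$ and $t=\psi_k\|d_{k-1}\|/\|g_k\|$. This yields

$$z_k\ge\min\{z_{k-1},0\}+\rho/2 .$$

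In a string of consecutive far indices, therefore, $z_k\ge\rho/2$ after the first $N$ members. For these later members,

$$D_{k+1}^2\le\|\pi_{k+1}-P(\pi_k)\|^2=D_k^2-2\ell_kD_kz_k+\ell_k^2\le D_k^2-3\ell\,\ell_k .$$

Since $\sum\ell_k=\infty$, every string is finite. Every maximal string other than the first begins with $D_k\le R+\ell$. The distance then grows by at most $N\ell$ before it starts to decrease. Consequently,

$$\limsup_k D_k\le(4/\rho+N+1)\ell .$$

Letting $K\to\infty$ gives $D_k\to0$. Finally, $0\le\theta^*-\theta(\pi_k)\le MD_k$. □

For primal recovery we use the following criterion. If $x_k\in X$ and

$$\limsup_kL(x_k,\pi)\le\theta^*\quad\text{for every }\pi\in R^m, \tag{8}$$

then every accumulation point $\bar x$ of $\{x_k\}$ solves LP. Indeed, the affine function $L(\bar x,\cdot)$ is bounded above by $\theta^*$, so $A\bar x=b$ and $c\bar x\le\theta^*$.

**Lemma 2.** *Let $\nu_l,\dots,\nu_k\ge0$ and $\nu_{k+1}=0$, where $l=1$ or $\nu_l=0$. Suppose that $S=\sum_{j=l}^k\nu_j>0$. Put $x=S^{-1}\sum_{j=l}^k\nu_jx_{\pi_j}$ and $\chi_j=\nu_j-\psi_{j+1}\nu_{j+1}$. Then, for every $\pi$,*

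$$S[L(x,\pi)-\theta^*]\le\sum_{j=l}^k\chi_j\langle d_j,\pi-\pi_j\rangle+\sum_{j=l}^k\psi_{j+1}\nu_{j+1}\lambda_j\|d_j\|^2. \tag{9}$$

**Proof.** We have $L(x_{\pi_j},\pi)=\theta(\pi_j)+\langle g_j,\pi-\pi_j\rangle$, so the left side is at most $\sum\nu_j\langle g_j,\pi-\pi_j\rangle$. Substitute $g_j=d_j-\psi_jd_{j-1}$, shift the index in the second term, and use $\pi_{j+1}=\pi_j+\lambda_jd_j$. No term in $d_{l-1}$ arises, because $l=1$ or $\nu_l=0$. □

We will evaluate the first sum in (9) through the identity

$$2\lambda_j\langle d_j,\pi-\pi_j\rangle=\|\pi-\pi_j\|^2-\|\pi-\pi_{j+1}\|^2+\ell_j^2. \tag{10}$$

When $\tau>1/2$, products of the $\psi_j$ can grow exponentially, and the weights of [14] may then concentrate on early iterations. We therefore use weights that vanish at both ends of a range of iterations. For a *window* $I=\{l,\dots,k\}$, define

$$F_l=0,\quad F_{j+1}=\frac{F_j+\lambda_j}{\psi_{j+1}};\qquad B_{k+1}=0,\quad B_j=\lambda_j+\psi_{j+1}B_{j+1}, \tag{11}$$

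where division by zero gives $+\infty$. Let $x_I$ be the average of the $x_{\pi_j}$, $j\in I$, with weights proportional to

$$\nu_j=\min\{F_j,B_j\}. \tag{12}$$

The *length* of $I$ is $\ell(I)=\sum_{j\in I}\ell_j$. A sequence of windows is *admissible* if both their first indices and their lengths tend to infinity.

**Theorem 2.** *Suppose that (1)–(3) hold for some finite $\tau$, and that $\sum\ell_k=\infty$.*

(i) *If $\{\pi_k\}$ is bounded, then along every admissible sequence of windows, all accumulation points of $x_I$ solve LP.*

(ii) *If $\{\theta(\pi_k)\}$ is bounded below, the same holds along some admissible sequence of windows.*

**Proof.** (i) By (11), $F_j\ge B_j$ implies $F_{j+1}\ge B_{j+1}$. Let $i$ be the last index in $I$ with $F_i<B_i$, which exists because $F_l=0<B_l$. Then $\nu_j=F_j$ for $j\le i$ and $\nu_j=B_j$ for $j>i$. It follows that

$$\chi_j=-\lambda_j\ \ (j<i),\qquad |\chi_i|\le\lambda_i,\qquad \chi_j=\lambda_j\ \ (j>i). \tag{13}$$

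To check the middle relation, note that $F_i<B_i$ gives $\chi_i<\lambda_i$. If $i=k$ or $\psi_{i+1}=0$, then $\chi_i=F_i\ge0$. Otherwise, $B_{i+1}\le F_{i+1}$ gives $\chi_i\ge-\lambda_i$.

Let $\bar\ell=\max_{j\in I}\ell_j$. By (6), $\nu_{j+1}\ge\lambda_j/\psi_{j+1}\ge\ell_j/G$ for $j<i$, and $\nu_j\ge\lambda_j\ge\ell_j/G$ for $j>i$. Thus

$$S\ge(\ell(I)-\bar\ell)/G. \tag{14}$$

In particular, $x_I$ is eventually well defined.

By (10) and (13), the first sum in (9) telescopes on each side of $i$. It is at most $C_\pi+\frac12\bar\ell\,\ell(I)$, where $C_\pi$ is independent of $I$ because the iterates are bounded. The second sum is at most $G\bar\ell S$ by (6). Hence

$$L(x_I,\pi)-\theta^*\le G\,\frac{C_\pi+\frac12\bar\ell\,\ell(I)}{\ell(I)-\bar\ell}+G\bar\ell .$$

The right side tends to zero along an admissible sequence, which proves (8).

(ii) Call a set $V$ of extreme points *recurrent* if there is an admissible sequence of windows in which only members of $V$ are generated. The set of all extreme points is finite and recurrent. Choose a minimal recurrent set $V$ and a corresponding sequence of windows.

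There is a $C\ge1$ with the following property: any window that starts after index $C$, has length at least $C$, and generates only members of $V$, generates all of $V$. Otherwise, some $V\setminus\{x\}$ would be recurrent.

In a sufficiently late window of the chosen sequence, every index $j$ lies in a subwindow of length between $C$ and $C+1$. So for each $x\in V$ there is a $j'$ with $x_{\pi_{j'}}=x$ and $\|\pi_{j'}-\pi_j\|\le C+1$. The numbers $\langle\pi_{j'},Ax-b\rangle=\theta(\pi_{j'})-cx$ are bounded, and therefore so are the numbers $\langle\pi_j,Ax-b\rangle$. If $Q$ is the orthogonal projection onto the span of $\{Ax-b:x\in V\}$, it follows that $Q\pi_j$ is bounded uniformly over these windows.

On these windows $Qg_j=g_j$. Hence $\langle g_j,\pi-\pi_j\rangle=\langle g_j,\pi-Q\pi_j\rangle$, and $Qd_j$, $Q\pi_j$ satisfy the recursions in (1). Thus (9) and (10) hold with $Qd_j$, $Q\pi_j$ and $\lambda_j\|Qd_j\|$ in place of $d_j$, $\pi_j$ and $\ell_j$. The weights and (14) are unchanged, and $\|Qd_j\|\le\|d_j\|$. The estimate in (i) therefore applies. □

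**Corollary 1.** *Under the hypotheses of Theorem 1, some convex combination of the points $x_{\pi_k}$ solves LP. If $\Pi^*$ is bounded, the conclusion of Theorem 2(i) holds.*

**Proof.** Since $\tau<1$, we have $\sum\ell_k=\infty$. By Theorem 1, the dual values are bounded, and so are the iterates if $\Pi^*$ is bounded. Apply Theorem 2, noting that the convex hull of the finitely many distinct points $x_{\pi_k}$ is closed. □

For $\tau\le1/2$, no windows are needed and past subproblem solutions need not be stored. Starting from $y_1=x_{\pi_1}$ and $T_1=1$, compute

$$y_k=x_{\pi_k}+\psi_ky_{k-1},\qquad T_k=1+\psi_kT_{k-1},\qquad x_k=\frac{\sum_{j\le k}\lambda_jy_j}{\sum_{j\le k}\lambda_jT_j}. \tag{15}$$

The point $y_k/T_k$ is the estimate of [14, Theorem 3], so (15) averages those estimates once more.

**Theorem 3.** *If (1)–(3) hold with $\tau\le1/2$, then $\theta(\pi_k)\to\theta^*$, and every accumulation point of the sequence $\{x_k\}$ in (15) solves LP.*

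**Proof.** Theorem 1 gives the first assertion. Expanding (15) shows that $x_k$ has weights $\nu_j=B_j$ on the window $\{1,\dots,k\}$. Thus $\chi_j=\lambda_j$, and $S\ge\sum_{j\le k}\lambda_j\to\infty$. From (9), (10) and $\nu_j=\lambda_j+\psi_{j+1}\nu_{j+1}$, we get

$$L(x_k,\pi)-\theta^*\le\frac{\|\pi-\pi_1\|^2}{2S}+G^2\sum_{j=1}^k\frac{\nu_j}{S}\lambda_j .$$

Since $\lambda_j\to0$, (8) will follow if $\nu_j/S\to0$ for each fixed $j$.

By (3) and (6), $\psi_{j+1}\le\|g_{j+1}\|/\|g_j\|$. Therefore $\nu_j\|g_j\|\le M\lambda_j+\nu_{j+1}\|g_{j+1}\|$. Fix $N$ and let $k\ge j+N$. One of $\nu_{j+1},\dots,\nu_{j+N}$ is at most $S/N$, and iterating up to that index gives

$$\nu_j\|g_j\|\le M(\lambda_j+\dots+\lambda_{j+N})+MS/N .$$

Divide by $S$, let $k\to\infty$, and then let $N\to\infty$. □

## 3. Failure of primal recovery under larger deflections

We say that a run *fails* if $\theta(\pi_k)\to-\infty$ and no convex combination of the points $x_{\pi_k}$ solves LP.

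For $0<\varepsilon<45^\circ$ and $\varepsilon<\omega<90^\circ$, define the unit vectors

$$p^\pm=(\pm\cos\omega,\ \sin\omega),\qquad q^\pm=(\pm\cos\varepsilon,\ -\sin\varepsilon).$$

For $\eta>0$, let LP($\varepsilon,\omega,\eta$) be the program in which $X$ is the unit simplex in $R^5$ and

$$A=[\,p^+\ \ p^-\ \ q^+\ \ q^-\ \ 0\,],\qquad b=0,\qquad c=(0,0,0,0,-\eta).$$

Its optimal value is $-\eta$. Writing $\pi=(u,v)$, its dual function is $\theta=\min\{\theta_0,-\eta\}$, where

$$\theta_0(u,v)=\min\{-|u|\cos\omega+v\sin\omega,\ -|u|\cos\varepsilon-v\sin\varepsilon\}. \tag{16}$$

Note that $\theta_0<0$ away from the origin. With $t=t(\varepsilon,\omega)$ from (7), direct calculation gives

$$q^\pm+t\,p^\mp=\sigma p^\pm,\quad\text{where }\ \sigma=\frac{\cos\varepsilon}{2\cos\omega}-\frac{\sin\varepsilon}{2\sin\omega}\in(0,t). \tag{17}$$

Thus subgradients that point downward can sustain a zigzag that moves upward.

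**Lemma 3.** *Let $\{\lambda_k\}$ be strictly decreasing and satisfy (2), and let $t=t(\varepsilon,\omega)\le1$. Suppose that a deflection rule gives $\psi_k\|d_{k-1}\|=t$ whenever $g_k=q^\pm$ and $\hat d_{k-1}=p^\mp$. Then there are $\eta>0$ and $\pi_1$ for which the run on LP($\varepsilon,\omega,\eta$) fails. Every subproblem in this run has a unique solution.*

**Proof.** Put $r_k=\lambda_k-\lambda_{k+1}+\lambda_{k+2}-\cdots$. Then $0<r_k<\lambda_k$ and $r_k+r_{k+1}=\lambda_k$. Disregard the fifth column for the moment, and start from

$$\pi_1=\big((\lambda_1-\sigma r_2)\cos\omega,\ -\lambda_1\sin\omega\big).$$

The four columns are unit vectors, so the subproblem selects the one closest in angle to $-\pi_1$. Since $0<\sigma r_2<\lambda_1$, the direction of $-\pi_1$ lies strictly between $p^-$ and $(0,1)$. The unique choice is $g_1=d_1=p^-$, and so $\pi_2=(-\sigma r_2\cos\omega,0)$.

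Let $s_k=(-1)^k$. We claim that, for $k\ge2$,

$$\pi_k=\sigma\Big(-s_kr_k\cos\omega,\ \sin\omega\sum_{j=2}^{k-1}\lambda_j\Big),\qquad g_k=q^{s_k},\qquad d_k=\sigma p^{s_k}. \tag{18}$$

Suppose that $\pi_k$ has this form and that $\hat d_{k-1}=p^{-s_k}$, as is true for $k=2$. Then $v_k\ge0$ and $s_ku_k<0$, so by (16) the unique minimizing column is $q^{s_k}$. Identity (17) gives $d_k=\sigma p^{s_k}$. The relation $\lambda_k-r_k=r_{k+1}$ then gives the stated form of $\pi_{k+1}$. This proves (18).

It follows that $\theta_0(\pi_k)\le-v_k\sin\varepsilon\to-\infty$. No iterate is zero, so we can choose $0<\eta<\inf_k|\theta_0(\pi_k)|$. With this $\eta$, restoring the fifth column changes no subproblem solution. Every generated point, and hence every convex combination of them, has cost $0>-\eta$. □

**Theorem 4.** *Let $\{\lambda_k\}$ be strictly decreasing and satisfy (2).*

(i) *If $0<\kappa<1/\sqrt2$ and $\tau^*(\kappa)\le\tau\le1$, there is a program with $m=2$ and condition number $\kappa$ on which ADS($\tau$) fails from some starting point.*

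(ii) *If $1/2<\tau\le1$, there is a program with $m=2$ on which CFM($\tau$) fails from some starting point.*

(iii) *If $\tau>1$, there is a program with $m=1$ and condition number $1$ on which both rules fail from some starting point.*

**Proof.** (i) Write $\kappa=\sin\varepsilon$ and put $\omega_1=(180^\circ-\varepsilon)/3$. Then $\varepsilon<\omega_0<45^\circ<\omega_1$, with $t(\varepsilon,\omega_0)=\tau^*(\kappa)$ and $t(\varepsilon,\omega_1)=1$. Choose $\omega\in[\omega_0,\omega_1]$ with $t(\varepsilon,\omega)=\tau$. Lemma 3 then applies to ADS($\tau$), and it remains to compute the condition number.

The sides of the trapezoid with vertices $p^\pm,q^\pm$ lie at distances $\sin\omega$, $\sin\varepsilon$ and $\cos\frac12(\omega+\varepsilon)$ from the origin. Since $\omega\le\omega_1\le180^\circ-3\varepsilon$, the least of these is $\kappa$. Hence $\theta_0(\pi)\le-\kappa\|\pi\|$. If $\pi\notin\Pi^*$, then $\xi\pi\in\Pi^*$ for $\xi=\eta/|\theta_0(\pi)|<1$, and so

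$$\kappa D(\pi)\le\kappa(1-\xi)\|\pi\|\le(1-\xi)|\theta_0(\pi)|=\theta^*-\theta(\pi).$$

As $M=1$, the condition number is at least $\kappa$. At $\pi=(0,v)$ with $v$ large, symmetry places $P(\pi)$ on the vertical axis. The subgradient $q^+$ then gives the value $\kappa$ in (4).

(ii) Since $-\langle q^\pm,p^\mp\rangle=\cos(\omega-\varepsilon)$, Lemma 3 applies to CFM($\tau$) if

$$t(\varepsilon,\omega)/\cos(\omega-\varepsilon)=\tau .$$

The left side is continuous on the connected set $0<\varepsilon<\omega\le45^\circ$. It equals $1$ at $\omega=45^\circ$, and it tends to $1/2$ as $\omega\to0$ with $\varepsilon/\omega\to0$. It therefore takes every value in $(1/2,1]$.

(iii) Let $X$ be the unit simplex in $R^3$, with $A=[\,1\ \ {-1}\ \ 0\,]$, $b=0$ and $c=(0,0,-\lambda_1/4)$. Then $\theta(\pi)=\min\{-|\pi|,-\lambda_1/4\}$ and $\kappa=1$. From $\pi_1=-\lambda_1/2$ we obtain $d_1=1$ and $\pi_2=\lambda_1/2$. Thereafter, both rules give $g_k=-1$ and $d_k=\tau-1>0$. Thus $\pi_k\to\infty$, and the third column is never generated. □

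**Corollary 2.** *Fix strictly decreasing step lengths satisfying (2), and consider either ADS($\tau$) or CFM($\tau$). The generated points contain a primal optimum in their convex hull, for every feasible LP and every starting point, if and only if $\tau\le1/2$.*

**Proof.** Sufficiency follows from Corollary 1. Necessity follows from Theorem 4, because $\tau^*(\kappa)\to1/2$ as $\kappa\to0$. □

**Remark 1.** In (18), the angle between $d_k$ and $g_k$ is $\omega+\varepsilon$. For $\omega=\omega_0$, it tends to zero with $\kappa$, so the failing method can be arbitrarily close in direction to the pure method. The cause of failure is that $\psi_k=t/\sigma>1$ for $k\ge3$, so the first subgradient is never forgotten.

Lemma 3 uses a starting point matched to the step lengths. For the usual average direction strategy, no such matching is needed. Let $\mathrm{LP}_0$ be the program with $\varepsilon=1^\circ$, $\omega=2^\circ$ and the fifth variable deleted. Its dual function is $\theta_0$, whose unique maximizer is the origin.

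**Theorem 5.** *Suppose that (2) holds and $\lambda_{k+1}/\lambda_k\to1$. Apply ADS(1) to $\mathrm{LP}_0$ from any starting point, breaking ties among extreme points arbitrarily. Then $\theta(\pi_k)\to-\infty$. Moreover, for any convex combination weights with $\mu_j^k\to0$ as $k\to\infty$ for each fixed $j$, every accumulation point of $\sum_{j\le k}\mu_j^kx_{\pi_j}$ is infeasible.*

**Proof.** Except at a reset, $d_k=g_k+\hat d_{k-1}$ bisects the smaller angle between $g_k$ and $d_{k-1}$. In all cases $\|d_k\|\le2$, and $d_k$ makes an acute angle with $g_k$.

Let $s_k$ be the sign of the first component $(g_k)_1$. Then $s_ku_k\le0$, and $g_k$ lies within $2^\circ$ of $(s_k,0)$. A *block* is a maximal string of iterations with the same sign $s$. If a block ends at $j$, then $su_j\le0\le su_{j+1}$, and so

$$s(d_j)_1\ge0,\qquad |u_{j+1}|\le2\lambda_j. \tag{19}$$

*Every block is finite.* If $j$ and $j+1$ lie in one block, the angle between $d_j$ and $g_{j+1}$ is below $94^\circ$. There is then no reset at $j+1$, and $d_{j+1}$ lies within $49^\circ$ of $(s,0)$. From the third iteration of a block onward, it follows that $s(d_j)_1\ge\cos2^\circ$. By (2), $su_j$ cannot remain nonpositive forever.

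*Two successive blocks cannot both begin with a reset.* Every subgradient has elevation $-1^\circ$ or $2^\circ$ above the horizontal. In a block that begins with a reset, repeated bisection gives each direction an elevation $(3y-1)^\circ$, where $y\in[0,1]$ is a dyadic rational. A reset at the start of the next block would require elevation $1^\circ$ or $-2^\circ$. This means $y=2/3$ or $y=-1/3$, which is impossible.

*The directions become trapped.* Choose a block of sign $s$ that begins without a reset at a large index $k$. Given $e\in\{(0,1),(0,-1)\}$, let $\alpha_j$ be the angle of $d_j$ measured from $e$, positive toward $(1,0)$. On this scale, $s_j$ times the angle of $g_j$ lies in $[88^\circ,92^\circ]$.

By (19), we can choose $e$ so that $s\alpha_{k-1}\in[-90^\circ,0]$. If the smaller arc from $d_{k-1}$ to $g_k$ contains $e$, then $s\alpha_k\in[-1^\circ,46^\circ]$. Otherwise $d_k$ lies within $2^\circ$ of $-e$, and we replace $e$ by $-e$. In either case,

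$$-2^\circ\le s\alpha_k\le46^\circ. \tag{20}$$

We show that (20) passes to the next block, with the same $e$. As far as the present block continues, bisection gives $s\alpha_{k+1}\in[43^\circ,69^\circ]$ and $s\alpha_{k+2}\in[65.5^\circ,80.5^\circ]$. If the block contains $k+2$, the values of $s(d_j)_1$ for $j=k,k+1,k+2$ are at least

$$\cos2^\circ-1,\qquad \cos2^\circ-\sin2^\circ,\qquad \cos2^\circ+\sin43^\circ,$$

respectively. Together with (19), this yields

$$su_{k+3}\ge-2\lambda_{k-1}-0.001\lambda_k+0.96\lambda_{k+1}+1.68\lambda_{k+2}.$$

The right side is positive for all large $k$, so the block has at most three members. At its last index $j$, these bounds and (19) give $0\le s\alpha_j\le80.5^\circ$. The arc from $d_j$ through $e$ to $g_{j+1}$ then measures at most $172.5^\circ$. Hence there is no reset, and $-s\alpha_{j+1}\in[3.75^\circ,46^\circ]$. This gives (20) for the next block.

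By induction, $|\alpha_j|\le80.5^\circ$ for all $j\ge k$, and so

$$\langle d_{j+1},e\rangle\ge\cos80.5^\circ-\sin2^\circ>0.1 .$$

Thus $\langle\pi_j,e\rangle\to\infty$. Also $u_j\to0$, by (19) and the bound on block sizes. By (16), $\langle g_j,\pi_j\rangle=\theta(\pi_j)\to-\infty$. For large $j$ this forces $\langle g_j,e\rangle<0$, and hence $\langle g_j,e\rangle\le-\sin1^\circ$. Every accumulation point $\bar x$ of the stated averages therefore satisfies $\langle A\bar x-b,e\rangle\le-\sin1^\circ$. □

**Remark 2.** The hypothesis on the weights in Theorem 5 is condition (ii) of [14, Theorem 3]. It holds for all the weighting rules in Corollaries 2–4 of that paper.

These examples concern the iteration (1) under the rule (2), without periodic returns to an incumbent solution. They do not conflict with the results for target value step lengths, such as those of [4], where the step is chosen so that $d_k$ never points away from $\Pi^*$. The choices $\psi_k\equiv1$ and $\psi_k=\lambda_{k-1}/\lambda_k$ in [14, Remark 4] need not satisfy (3), and are not treated here. Within the class (3), Theorems 1 and 4 and Corollary 1 decide whether recovery is guaranteed on all programs of condition number at least $\kappa$, for every pair $(\kappa,\tau)$ except $\tau=1$ with $\kappa\ge1/\sqrt2$. We leave that boundary case open.
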